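# A Short Proof of the Tight Rates for Noise Stability Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise stability optimization (NSO) seeks flat minima by averaging stochastic gradients at $k$ pairs of opposite weight perturbations. Ju, Li, and Zhang showed that after $T$ steps, the expected squared gradient norm of the smoothed objective is $O((kT)^{-1/2})$, and that this rate is tight. This paper gives a shorter, self-contained proof. For the upper bound, we measure the NSO gradient from the unperturbed gradient instead of from its own mean. The variance analysis then reduces to one second difference, which handles Lipschitz gradients and Lipschitz Hessians together and gives smaller constants. For the lower bounds, a one-line induction replaces the explicit trajectories, and one function of three variables replaces two high-dimensional chain constructions.

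## 1. Introduction

Perturbing the weights of a model during training is a way to steer stochastic gradient descent (SGD) toward flat regions of the loss. Given a function $f:\mathbb R^d\to\mathbb R$ and a distribution $\mathcal P$ symmetric about zero, the underlying problem is

$$\min_{W\in\mathbb R^d}F(W):=\mathbb E_{U\sim\mathcal P}[f(W+U)].\tag{1}$$

Pairs of opposite perturbations were used by Sung et al. [7]. Ju, Li, and Zhang [5] average $k$ such pairs per step in their algorithm NSO. Their main theorem [5, Theorems 2 and 5] bounds the expected squared gradient norm of $F$ by $O((kT)^{-1/2})$, and their Theorems 10 and 11 give matching lower bounds.

The existing proof of the upper bound combines the SGD analysis of Ghadimi and Lan [4] with two separate variance calculations, one for each smoothness assumption. The lower bounds adapt the quadratic and chain-like examples of Drori and Shamir [2]. The journal version [8] builds on the same two works.

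Our aim is to prove these theorems with fewer steps. Most of the effort in the upper bound comes from comparing the stochastic gradient with its mean $\nabla F(W)$, which is itself an integral. This comparison can be skipped. Any reference point gives an upper bound on a variance, and the point $\nabla f(W)$ leaves only a second difference to estimate. The lower bounds shorten because the second moment of the iterates never has to be computed: it is enough to check that one step cannot take it below the target.

Several ideas are borrowed. Telescoping the descent inequality is the method of [4]. We apply it to the intermediate points that Kleinberg et al. [6] used to study escape from local minima. Using a flat quadratic against small steps and a steep one against large steps is due to [2], and [5] does the same. Placing both curvatures in one function is also familiar; see, e.g., Flammarion and Bach [3]. None of these works is invoked in our proofs. We do not treat the extensions to momentum and adaptive learning rates outlined in [5, App. B.3].

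**Notations:** Norms are Euclidean for vectors and spectral for matrices. For $U\sim\mathcal P$, write $H(\mathcal P)=\mathbb E\|U\|^2$ and $G(\mathcal P)=\mathbb E\|U\|^4$. We assume $H(\mathcal P)<\infty$, since the upper bounds are vacuous otherwise. For a random vector $X$, let $\operatorname{var}[X]=\mathbb E\|X-\mathbb EX\|^2$.

## 2. Algorithm

This section recalls the oracle model and the algorithm of [5].

**Assumption 1** *For some $\sigma>0$, the gradient estimator $g_z$ with random seed $z$ satisfies, at every $W\in\mathbb R^d$,*

$$\mathbb E_z[g_z(W)]=\nabla f(W)\quad\text{and}\quad\operatorname{var}_z[g_z(W)]\le\sigma^2.\tag{2}$$

NSO is built from the two-point estimate

$$X(W;U,z)=\tfrac12\big(g_z(W+U)+g_z(W-U)\big).\tag{3}$$

**Algorithm 1 (NSO [5])** Start from $W_0$. For $i=0,\dots,T-1$, draw $k$ perturbations $U_i^{(j)}\sim\mathcal P$ and $k$ seeds $z_i^{(j)}$, independently of each other and of the past, and set

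$$W_{i+1}=W_i-\frac{\eta_i}{k}\sum_{j=1}^kX\big(W_i;U_i^{(j)},z_i^{(j)}\big).\tag{4}$$

Return $W_t$, where $t$ is an independent uniform element of $\{1,\dots,T\}$.

Our main tool is the bias–variance identity. For any fixed vector $c$, expanding the square gives

$$\mathbb E\|X-c\|^2=\operatorname{var}[X]+\|\mathbb EX-c\|^2.\tag{5}$$

## 3. Main Results

We begin with the upper bound. Here $C_1$ is the Lipschitz constant of $\nabla f$, and $D^2$ bounds the initial suboptimality of $F$.

**Theorem 2 (Short form of Theorem 5, App. A)** *Let Assumptions 1 and 3 hold, and let $\mathcal P$ be symmetric about zero. For every $k\ge1$ and $T>2C_1D^2k/\sigma^2$, Algorithm 1 with a suitable constant learning rate $\eta<C_1^{-1}$ satisfies*

$$\mathbb E\|\nabla F(W_t)\|^2\le D\sqrt{\frac{8\big(C_1^3H(\mathcal P)+C_1\sigma^2\big)}{kT}}.\tag{6}$$

The key step is to take $c=\nabla f(W)$ in Eq. (5), although this is not the mean of $X$. The next example shows that this shortcut costs nothing in the worst case.

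**Example 1** *Take $d=1$, $W=0$, and exact gradients. Let $U=\pm1$ with probability $p/2$ each, and $U=0$ otherwise, so that $H(\mathcal P)=G(\mathcal P)=p$. Suppose that on $[-1,1]$, $f'(w)$ equals either $C_1|w|$ or $C_2w^2/2$. Then $X=f'(1)|U|$, whose variance is, respectively,*

$$(1-p)\,C_1^2H(\mathcal P)\qquad\text{or}\qquad(1-p)\,\tfrac14C_2^2G(\mathcal P).$$

*These are $1-p$ times the bounds that the shortcut gives (Lemma 6), and $p$ can be arbitrarily small.*

We then recover both lower bounds of [5], with the same constant and the same learning rate conditions, in App. B. Table 1 lists the steps that are no longer needed.

Table 1: Steps of the original proof and their replacements.

| Part | Proof in [5] | This paper |
|---|---|---|
| Variance | Two error sequences; an independent copy of $U$; for Lipschitz Hessians, two Taylor remainders, a bound on $\nabla F-\nabla f$, and a three-term split | Eq. (5) and one second difference |
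| Descent | Lipschitz continuity of $\nabla F$; a bound for general learning rates with cross terms | Two direct uses of the descent inequality |
| Convex lower bound | Closed-form trajectories, an exponential inequality, a geometric series, and a case analysis of its minimum | A product bound and a one-line induction |
| Nonconvex lower bound | Two constructions in dimension at least $T$, with truncated perturbations and time-dependent noise | The convex examples plus one coordinate |

## Appendix A. Upper Bound

The hypotheses are those of [5].

**Assumption 3** *For constants $C_1,D>0$, the gradient $\nabla f$ is $C_1$-Lipschitz and $F(W_0)-\inf F\le D^2$.*

The usual descent inequality passes directly from $f$ to $F$.

**Proposition 4** *If $\nabla f$ is $C_1$-Lipschitz, then $\nabla F(W)=\mathbb E[\nabla f(W+U)]$, and for all $W,Z\in\mathbb R^d$,*

$$F(W+Z)\le F(W)+\langle\nabla F(W),Z\rangle+\tfrac{C_1}2\|Z\|^2.\tag{7}$$

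Indeed, integrating $\nabla f$ along a segment gives

$$\big|f(W+U+Z)-f(W+U)-\langle\nabla f(W+U),Z\rangle\big|\le\tfrac{C_1}2\|Z\|^2.$$

Each term is integrable because $H(\mathcal P)<\infty$. Averaging over $U$ both identifies $\nabla F(W)$ and proves Eq. (7).

To cover both smoothness assumptions at once, let $V$ be any number with

$$V\ge\sigma^2+\min\Big\{C_1^2H(\mathcal P),\ \tfrac14C_2^2G(\mathcal P)\Big\}.\tag{8}$$

The second entry of the minimum is included only when $f$ has a $C_2$-Lipschitz Hessian.

**Theorem 5** *Let Assumptions 1 and 3 hold, and let $\mathcal P$ be symmetric about zero. For every $k\ge1$ and $T>2C_1D^2k/V$, the learning rate $\eta=D\sqrt{2k/(C_1VT)}$ is less than $C_1^{-1}$, and Algorithm 1 with $\eta_i=\eta$ satisfies*

$$\mathbb E\|\nabla F(W_t)\|^2\le D\sqrt{\frac{8C_1V}{kT}}.\tag{9}$$

This contains the full statement of [5, Theorem 5]. Take equality in Eq. (8). The condition on $T$ then holds once $T>2C_1D^2k/\sigma^2$, and the right side of Eq. (9) is at most each of the two bounds stated there,

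$$4D\sqrt{\frac{C_1^3H(\mathcal P)+C_1\sigma^2}{kT}}\qquad\text{and, for Lipschitz Hessians,}\qquad4D\sqrt{\frac{C_1C_2^2G(\mathcal P)+C_1\sigma^2}{kT}}.$$

### A.1. Proof of the Upper Bound

We need one fact about the two-point estimate.

**Lemma 6** *In the setting of Theorem 5, for every fixed $W$, the vector $X=X(W;U,z)$ has mean $\nabla F(W)$ and variance at most $V$.*

**Proof** The mean is $\nabla F(W)$ by Eq. (2), Proposition 4, and the symmetry of $\mathcal P$. For fixed $U$, the vector $X-\nabla f(W)$ has mean

$$\Delta(U)=\tfrac12\big(\nabla f(W+U)-2\nabla f(W)+\nabla f(W-U)\big).$$

Also $\operatorname{var}_z[X]\le\sigma^2$ by convexity of $\|\cdot\|^2$, since $X$ is the midpoint of two vectors of variance at most $\sigma^2$. Applying Eq. (5), first unconditionally and then given $U$, yields

$$\operatorname{var}[X]\le\mathbb E\|X-\nabla f(W)\|^2\le\sigma^2+\mathbb E\|\Delta(U)\|^2.$$

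Finally, $\|\Delta(U)\|\le C_1\|U\|$ because $\nabla f$ is $C_1$-Lipschitz. If the Hessian is $C_2$-Lipschitz, then also

$$\|\Delta(U)\|=\frac12\left\|\int_0^1\big(\nabla^2f(W+sU)-\nabla^2f(W-sU)\big)U\,ds\right\|\le\frac{C_2}2\|U\|^2.\qquad\blacksquare$$

**Proof of Theorem 5** The condition on $T$ says exactly that $C_1\eta<1$. For $0\le i\le T$, let $Y_i=W_i-\eta\nabla F(W_i)$. Eq. (7) at $W_i$ gives

$$F(Y_i)\le F(W_i)-\tfrac\eta2\|\nabla F(W_i)\|^2.\tag{10}$$

Given $W_{i-1}$, the vector $W_i-Y_{i-1}$ is $-\eta$ times an average of $k$ independent centered copies of $X$. By Lemma 6, it has mean zero and second moment at most $\eta^2V/k$. So Eq. (7) at $Y_{i-1}$ gives

$$\mathbb E[F(W_i)]\le\mathbb E[F(Y_{i-1})]+\frac{C_1\eta^2V}{2k}.\tag{11}$$

Since $F$ is bounded below, these expectations are finite by induction. Take expectations in Eq. (10), add Eq. (11), and sum over $i=1,\dots,T$. As $F(Y_0)-F(Y_T)\le F(W_0)-\inf F\le D^2$, we obtain

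$$\mathbb E\|\nabla F(W_t)\|^2=\frac1T\sum_{i=1}^T\mathbb E\|\nabla F(W_i)\|^2\le\frac{2D^2}{\eta T}+\frac{C_1\eta V}{k}=D\sqrt{\frac{8C_1V}{kT}}.\qquad\blacksquare$$

The sum runs over $W_1,\dots,W_T$, which are the iterates that Algorithm 1 can return. The corresponding step in [5, Lemma 7] treats $W_0,\dots,W_{T-1}$ instead.

**Remark 7** *A standard choice of learning rate (cf. [1]) removes the condition on $T$. Let $c=\sqrt{C_1VT/(2kD^2)}$, $\eta=1/(C_1+c)$, and $\rho=C_1\eta<1$. Eq. (7) gives Eq. (10) with $\eta(1-\rho/2)$ in place of $\eta/2$. Since $(1-\rho/2)^{-1}\le1+\rho\le(1-\rho)^{-1}$, the same sum yields, for every $T\ge1$,*

$$\mathbb E\|\nabla F(W_t)\|^2\le\frac{(1+\rho)D^2}{\eta T}+\frac{C_1\eta V}{2k(1-\rho)}=D\sqrt{\frac{2C_1V}{kT}}+\frac{2C_1D^2}{T}.$$

## Appendix B. Lower Bound

In this appendix, $\mathcal P$ is any distribution with mean zero and $H(\mathcal P)<\infty$. Set

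$$\varepsilon=D\sqrt{\frac{C_1\sigma^2}{32kT}}\qquad\text{and}\qquad S=\frac{D^2}{8\varepsilon}=D\sqrt{\frac{kT}{2C_1\sigma^2}}.\tag{12}$$

Call a deterministic schedule $\eta_0,\dots,\eta_{T-1}\ge0$ *admissible* if it is constant or if $\sum_i\eta_i\le S$. This $S$ is the threshold behind the notation $\lesssim$ in Theorems 10 and 11 of [5]; see App. B.1.1 and Lemma 15 there. We do not require $\eta_i\le C_1^{-1}$.

We assume $kT\ge\sigma^2/(2C_1D^2)$, or equivalently $4\varepsilon\le C_1D^2$. The last step of [5, Lemma 15] uses the same condition implicitly. Some such condition is necessary, because $\|\nabla F(W_0)\|^2\le2C_1D^2$ and the steps may be arbitrarily small.

### B.1. A Convex Example

Say that an oracle satisfying Assumption 1 has *full variance* if $\operatorname{var}_z[X(W;u,z)]=\sigma^2$ for all $W$ and $u$. An example is $g_z=\nabla f+z$, for any centered $z$ with $\mathbb E\|z\|^2=\sigma^2$. This makes explicit the noise level assumed in property (b) of [5, App. B.1]. Such a hypothesis is needed: with exact gradients, NSO on a quadratic is gradient descent, whose rate is $O(1/T)$.

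**Theorem 8** *For every $d\ge1$ and every admissible schedule, there are a convex quadratic $f$ and a point $W_0$ satisfying Assumption 3 such that, for every $\mathcal P$ and every oracle of full variance,*

$$\min_{1\le t\le T}\mathbb E\|\nabla F(W_t)\|^2\ge D\sqrt{\frac{C_1\sigma^2}{32kT}}.\tag{13}$$

**Proof** Take $f(W)=\frac\lambda2\|W\|^2$ with $0<\lambda\le C_1$, and $\|W_0\|^2=D^2/\lambda$. Then $F-f$ is constant and the initial gap is $D^2/2$. The estimate $X$ has mean $\lambda W$ and variance $\sigma^2$, whatever the value of $U$. By Eq. (5), the numbers $a_t=\mathbb E\|\nabla F(W_t)\|^2$ satisfy

$$a_0=\lambda D^2,\qquad a_{t+1}=(1-\lambda\eta_t)^2a_t+(\lambda\eta_t)^2\frac{\sigma^2}k.\tag{14}$$

If $\sum_i\eta_i\le S$, choose $\lambda=4\varepsilon/D^2=1/(2S)$. Dropping the noise term gives

$$a_t\ge4\varepsilon\prod_{i<t}(1-\lambda\eta_i)^2\ge4\varepsilon(1-\lambda S)^2=\varepsilon.$$

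Otherwise the schedule is a constant $\eta>S/T$. Choose $\lambda=C_1$ and put $\rho=C_1\eta$. Then $a_0\ge\varepsilon$, and $\rho\sigma^2/k\ge C_1S\sigma^2/(kT)=4\varepsilon$. Hence $a_t\ge\varepsilon$ implies

$$a_{t+1}\ge(1-\rho)^2\varepsilon+4\rho\varepsilon=(1+\rho)^2\varepsilon\ge\varepsilon.\qquad\blacksquare$$

### B.2. A Nonconvex Example

The nonconvex case needs no new analysis of the dynamics, because adding a separate coordinate cannot decrease the gradient norm.

**Theorem 9** *For every $d\ge3$ and every $\mathcal P$, there are a function $f$, a point $W_0$, and an oracle satisfying Assumptions 1 and 3 such that Eq. (13) holds for all admissible schedules. The function $f$ is nonconvex and differentiable, but not twice differentiable.*

**Proof** Writing $W=(w_1,\dots,w_d)$, let

$$f(W)=\frac{2\varepsilon}{D^2}w_1^2+\frac{C_1}2w_2^2+\varphi(w_3),\qquad\varphi(x)=\frac{C_1}2\sin x\,|\sin x|.\tag{15}$$

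The derivative $\varphi'(x)=C_1|\sin x|\cos x$ is continuous and has slope $\pm C_1\cos2x$ between multiples of $\pi$, with a corner at zero. Thus $\nabla f$ is $C_1$-Lipschitz and $f$ is not twice differentiable. Since $\varphi$ is bounded and nonconstant, $f$ is nonconvex.

Let $g_z=\nabla f+z\sigma e_2$, where $z$ is a uniform random sign and $e_2$ is the second basis vector. Start at $w_1=D^2/(2\sqrt\varepsilon)$ and $w_2=D/\sqrt{C_1}$. Start $w_3$ at a minimizer of the continuous periodic function $x\mapsto\mathbb E[\varphi(x+U_3)]$, and any other coordinates at zero. The initial gap is $D^2/2+D^2/2=D^2$.

The first two coordinates now run the two examples from the proof of Theorem 8. The first runs without noise, which its bound did not use. So for any admissible schedule, one of them contributes at least $\varepsilon$ to $\mathbb E\|\nabla F(W_t)\|^2$ for every $t\le T$. ■

Taking $d\ge\max\{T,3\}$ gives [5, Theorem 11]. In addition, a single instance works for all admissible schedules, and $\mathcal P$ does not have to be tailored to it.
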